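\documentclass[a4paper,12pt]{article}

\usepackage{amsthm,amsmath,amssymb,bbm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Limits of T-calibration in models for vector-valued functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For real-valued functionals, M\"uhlemann and Ziegel showed that a model with an intercept is calibrated whenever one parameter value minimizes all consistent losses. We show that this fails for the mean in every dimension $d\ge2$, and we find the least number of parameters of a smooth family of recalibrations that can replace the intercept. Under the Bregman losses with a fixed finite bound $K>1$ on the condition number, it is $d$, and it is $2d-1$ if the family contains the intercept. Without such a bound, the numbers are $1$ and $d+1$. For Value-at-Risk and Expected Shortfall, under losses with a bounded condition number, no finite number suffices.
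\end{abstract}

\section{Introduction}

A prediction $Z$ for the mean of an outcome $Y\in\R^d$ is called \emph{calibrated} if
\[
\E(Y\mid Z)=Z\quad\text{almost surely.}
\]
Replacing the mean by another functional $T$ leads to T-calibration \citep{GneitingResin2023}. Predictions usually have the form $Z=m(X;\beta^*)$, where $\beta^*$ minimizes an expected loss over a model $m(\cdot\,;\beta)$ that may well be misspecified. For the mean, the consistent losses are, subject to regularity conditions, the Bregman losses
\begin{equation}\label{eq:Bregman}
L_\phi(z,y)=\phi(y)-\phi(z)-\nabla\phi(z)\cdot(y-z),\quad z,y\in\R^d,
\end{equation}
with $\phi$ convex \citep{Savage1971,Banerjee2005}.

For $d=1$, \citet[Theorem 3.2]{MZ2025} proved the following. Suppose that small constants can be added to any member of the model, and that one value $\beta^*$ is optimal under all consistent losses. Then, under an integrability condition, $m(X;\beta^*)$ is calibrated. Their theorem covers real-valued functionals with an increasing identification function. Its proof uses the mixture representation of \citet{Ehm2016}, which is a one-dimensional tool.

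In this paper, we determine how far this result extends to vector-valued functionals. As it stands, it does not extend. Let $X$ and $\varepsilon$ be independent standard normal vectors in $\R^2$, and let
\begin{equation}\label{eq:panel}
Y_1=X_1+cX_2+\varepsilon_1,\qquad Y_2=X_2-cX_1+\varepsilon_2 .
\end{equation}
Consider the model $m(x;\beta)=(\beta_1,\beta_2)+\beta_3x$ with two intercepts and a common slope. We will see that $\beta^*=(0,0,1)$ is optimal under every Bregman loss of at most quadratic growth, whatever the value of $c$. Yet the mean squared calibration error is $2c^2$.

The intercept must therefore be replaced by some other family of recalibrations $z\mapsto g_\theta(z)$, $\theta\in\R^k$, and we ask how small $k$ can be. The answer depends on whether optimality is required under all Bregman losses, or only under those with $I\preceq\nabla^2\phi\preceq KI$ for a fixed $K$. For the mean in dimension $d\ge2$, under second moment conditions, the least possible values of $k$ are as follows (Theorem \ref{thm:main}).
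\begin{center}
\begin{tabular}{lcc}
 & $1<K<\infty$ & no bound\\ \hline
smooth families & $d$ & $1$\\
smooth families containing the intercept & $2d-1$ & $d+1$
\end{tabular}
\end{center}
The last column is attained with a nonlinear link function. For linear models with an intercept, the recalibrations $z\mapsto Az+b$ range over an algebra of matrices $A$. We characterize the algebras that force calibration by a rank condition, and find that $2d-1$ parameters are then needed even without a bound on $K$ (Theorem \ref{thm:linear}). For the pair of Value-at-Risk and Expected Shortfall, no smooth finite-dimensional family forces calibration under losses with a bounded condition number (Theorem \ref{thm:ES}).

Apart from \citet{MZ2025}, the closest work that we know of concerns a single loss and a large class of recalibrations. \citet{Blasiok2023} relate calibration for binary outcomes to optimality under all Lipschitz recalibrations, and \citet{Nakkiran2025} give a multiclass version for weighted calibration. Simultaneous optimality under many losses is studied under the name omniprediction \citep{Gopalan2022}; see \citet{Gibbs2025} for real-valued functionals and \citet{Hu2026} for several classes. \citet{Casacuberta2026} show that an omnipredictor for a binary outcome need not be calibrated. Their predictor is not required to compete with its own shifts, which is the situation considered here.

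Section \ref{sec:def} contains the definitions. Linear models are treated in Section \ref{sec:linear}, general families in Section \ref{sec:minimal}, and Expected Shortfall in Section \ref{sec:ES}. Section \ref{sec:discussion} discusses the scope of the results.

\section{Bregman losses and recalibration families}\label{sec:def}

Let $\Phi_\infty$ be the class of differentiable convex functions $\phi:\R^d\to\R$ whose gradient grows at most linearly. The growth condition makes the expected losses finite under second moment conditions. For $1<K<\infty$, let $\Phi_K\subseteq\Phi_\infty$ consist of all $\phi\in C^2(\R^d)$ with $I\preceq\nabla^2\phi\preceq KI$ everywhere. We write $e_1,\dots,e_d$ for the unit vectors, and smooth means $C^\infty$.

\begin{definition}
Let $D\subseteq\R^d$ be open and nonempty, and let $\Theta\subseteq\R^k$, $k\ge1$, be an open neighborhood of zero. A \emph{recalibration family} with $k$ parameters is a smooth map $(\theta,z)\mapsto g_\theta(z)$ from $\Theta\times D$ to $\R^d$ such that $g_0(z)=z$ and the vector fields
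\[
v_l=\partial_{\theta_l}g_\theta\big|_{\theta=0},\quad l=1,\dots,k,
\]
are linearly independent as functions on $D$. It \emph{contains the intercept} if $k\ge d$ and $g_{(b,0)}(z)=z+b$ for all small $b\in\R^d$.
\end{definition}

We call a pair $(Z,Y)$ with values in $D\times\R^d$ \emph{admissible} if $|Y|$ and $\sup_{|\theta|\le\delta}(|g_\theta(Z)|+|\partial_\theta g_\theta(Z)|)$ are square integrable for some $\delta>0$. For every family that we construct, this just means that $Z$ and $Y$ are square integrable.

\begin{definition}
Let $K\in(1,\infty]$. The prediction $Z$ is \emph{$\Phi_K$-optimal} if there is an $\epsilon>0$ such that
\[
\E L_\phi(Z,Y)\le\E L_\phi(g_\theta(Z),Y)\quad\text{for all $\phi\in\Phi_K$ and $|\theta|<\epsilon$.}
\]
The family \emph{forces calibration under $\Phi_K$} if, for admissible pairs, $\Phi_K$-optimality implies calibration.
\end{definition}

Suppose that a model contains $g_\theta\circ m(\cdot\,;\beta^*)$ for all small $\theta$, and that $\beta^*$ is optimal for all $\phi\in\Phi_K$. Then $Z=m(X;\beta^*)$ is $\Phi_K$-optimal. Conversely, every $\Phi_K$-optimal $Z$ arises in this way, from $X=Z$ and $m(x;\theta)=g_\theta(x)$. Hence, a family forces calibration exactly when it can take over the role of the intercept at $\beta^*$ in the theorem of \citet{MZ2025}.

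We describe miscalibration by the $\R^d$-valued \emph{residual measure}
\[
\mu(\cdot)=\E\big[(Y-Z)\one\{Z\in\cdot\}\big],
\]
which vanishes if and only if $Z$ is calibrated. If $Y$, $Z$ and $\gamma(Z)$ are square integrable, the three-point identity for Bregman losses gives
\begin{equation}\label{eq:three}
\E L_\phi(\gamma(Z),Y)-\E L_\phi(Z,Y)=\E L_\phi(\gamma(Z),Z)-\int(\nabla\phi\circ\gamma-\nabla\phi)\cdot\diff\mu ;
\end{equation}
see \citet[Theorem 2.1]{KruegerZiegel2021} for a related decomposition when $d=1$.

A finite $\R^d$-valued measure $\nu$ is \emph{divergence-free} if $\int\nabla\psi\cdot\diff\nu=0$ for all $\psi\in C_c^\infty(\R^d)$. Equivalently, its Fourier transform $\hat\nu(\xi)=\int e^{i\xi\cdot z}\diff\nu(z)$ satisfies $\xi\cdot\hat\nu(\xi)=0$ for all $\xi$. For $\nu=\mu$, this is the analogue for vector means of proper calibration \citep{Okoroafor2025,Hu2026}.

\begin{lemma}\label{lem:first}
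Let $(Z,Y)$ be admissible, let $Z$ be $\Phi_K$-optimal for some $K\in(1,\infty]$, and let $v$ be in the span of $v_1,\dots,v_k$. Then
\begin{equation}\label{eq:first}
\int v^\top\nabla^2\psi\diff\mu=0
\end{equation}
for all $\psi\in C^2(\R^d)$ with bounded Hessian. If $v=fe_1$ for a scalar function $f$, then $f\mu$ is divergence-free.
\end{lemma}

\begin{proof}
We may assume $K<\infty$. For $\phi\in\Phi_K$, we have
\[
\partial_{\theta_l}L_\phi(g_\theta(Z),Y)=\partial_{\theta_l}g_\theta(Z)^\top\nabla^2\phi(g_\theta(Z))(g_\theta(Z)-Y).
\]
By admissibility, we may differentiate under the expectation, so \eqref{eq:first} holds with $\psi=\phi$. The general case follows by linearity, because $(1+K)|z|^2/4+\tau\psi(z)$ belongs to $\Phi_K$ for all small $|\tau|$. If $v=fe_1$, the real and imaginary parts of $\psi(z)=e^{i\xi\cdot z}$ yield $\xi_1\,\xi\cdot\widehat{f\mu}(\xi)=0$. The factor $\xi_1$ can be dropped by continuity.
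\end{proof}

\section{Calibrated linear models}\label{sec:linear}

Suppose that the model is a vector space of $\R^d$-valued functions containing the constants. The matrices $A$ that map the model into itself form an \emph{algebra}, that is, a linear space that contains $I$ and is closed under products. This motivates the setting of the following theorem.

\begin{theorem}\label{thm:linear}
Let $\cB$ be a linear space of $d\times d$ matrices such that $\cA=\R I+\cB$ is an algebra. Consider the family $z\mapsto z+b+Bz$ with $b\in\R^d$, $B\in\cB$, and let $K\in(1,\infty]$.
\begin{enumerate}
\item[(a)] For square integrable $(Z,Y)$, the following are equivalent.
\begin{enumerate}
\item[(i)] $Z$ is $\Phi_K$-optimal.
\item[(ii)] $A\mu$ is divergence-free for all $A\in\cA$.
\item[(iii)] For all $A\in\cA$, $b\in\R^d$ and $\phi\in\Phi_\infty$,
\[
\E L_\phi(AZ+b,Y)=\E L_\phi(Z,Y)+\E L_\phi(AZ+b,Z).
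\]
\end{enumerate}
\item[(b)] The family forces calibration under $\Phi_K$ if and only if
\begin{equation}\label{eq:rank}
\{A^\top\xi\mid A\in\cA\}=\R^d\quad\text{for some }\xi\in\R^d.
\end{equation}
\item[(c)] Suppose that \eqref{eq:rank} fails. Let $Z$ be square integrable with a density that is bounded away from zero on some ball. Then there are outcomes $Y$ that satisfy (iii) and for which $\E|\E(Y\mid Z)-Z|$ is arbitrarily large.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition \eqref{eq:rank} is an observability condition as in linear systems theory. It requires $\dim\cA\ge d$, and hence at least $2d-1$ parameters. It holds for the diagonal matrices, with $\xi=(1,\dots,1)$, and thus for linear models in which every coordinate has its own coefficients. It fails for the diagonal matrices with two tied entries, and for the intercept alone, $\cB=\{0\}$, whenever $d\ge2$. In part (c), the model $\{x\mapsto Ax+b\}$ is closed under the family at every parameter value, and by (iii), the optimum is global.
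\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
(a) Assume (i). Lemma \ref{lem:first} with $v=e_1$ shows that $\mu$ is divergence-free. For $B\in\cB$ and $\psi\in C_c^\infty$, the product rule gives
\[
\int\nabla\psi\cdot B\diff\mu=\int\nabla\big(Bz\cdot\nabla\psi\big)\cdot\diff\mu-\int(Bz)^\top\nabla^2\psi\diff\mu .
\]
Both terms on the right vanish, the second one by \eqref{eq:first}. This proves (ii).

Assume (ii). By \eqref{eq:three}, statement (iii) follows if we show that
\begin{equation}\label{eq:orth}
\int\nabla\phi(Az+b)\cdot\diff\mu(z)=0\quad\text{for all }A\in\cA,\ b\in\R^d .
\end{equation}
First, let $\phi\in C_c^\infty$. If $A$ is invertible, then $A^{-1}\in\cA$ by the Cayley--Hamilton theorem. With $\psi(z)=\phi(Az+b)$, the integral equals $\int\nabla\psi\cdot A^{-1}\diff\mu=0$. For singular $A$, we apply this to $A+\tau I$ and let $\tau\to0$. Now let $\phi\in\Phi_\infty$. Mollifying and cutting off at scale $n$ gives $\phi_n\in C_c^\infty$ with $\nabla\phi_n\to\nabla\phi$ pointwise and $|\nabla\phi_n(z)|\le C(1+|z|)$. Since $\int(1+|z|)\diff|\mu|<\infty$, we obtain \eqref{eq:orth} by dominated convergence. Finally, (iii) implies (i) because $L_\phi\ge0$.

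(b), (c) Let $A_1,\dots,A_n$ be a basis of $\cA$, and let $N(\xi)$ be the $n\times d$ matrix with rows $\xi^\top A_j$. Statement (ii) says that $N(\xi)\hat\mu(\xi)=0$ for all $\xi$. Under \eqref{eq:rank}, some $d\times d$ minor of $N$ is a nonzero polynomial. Then $\hat\mu$ vanishes on a dense set, so $\mu=0$.

If \eqref{eq:rank} fails, $N$ has rank less than $d$ over the field of real rational functions in $\xi$. Clearing denominators, we find a nonzero vector $P$ of polynomials with $\xi^\top A_jP(\xi)=0$ identically, for all $j$. Let $p$ be the density of $Z$, take $0\ne f\in C_c^\infty$ supported in the ball from (c), and set $\rho=P(\partial_1,\dots,\partial_d)f$. Then $\operatorname{div}(A_j\rho)=0$ for all $j$. Also, $\rho\neq0$, since $\hat f$ is nonzero on an open set. For $t\in\R$, the outcome $Y=Z+t\rho(Z)/p(Z)$ has residual measure $t\rho(z)\diff z$. It satisfies (ii), hence (i) and (iii), and its calibration error is $|t|\int|\rho|$.
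\end{proof}

\begin{example}
In the setting at \eqref{eq:panel}, take $Z=X$ and $\cA=\R I$. The residual measure has the density $c\,(z_2,-z_1)\exp(-|z|^2/2)/(2\pi)$, which is divergence-free. By (iii), $\beta^*=(0,0,1)$ is optimal for all $\phi\in\Phi_\infty$, and uniquely so if $\phi$ is strictly convex. Convex functions of at most quadratic growth that are not differentiable are covered as well. Indeed, \eqref{eq:orth} extends to them by mollification if $\beta_3\ne0$, and it is trivial if $\beta_3=0$. Thus, for every $c$, the set of Pareto optimal parameters of \citet[Section 4]{MZ2025} is a single point.
\end{example}

\begin{remark}
Theorem \ref{thm:linear} identifies what the intercept alone does yield. The measure $\mu$ is divergence-free if and only if $\xi\cdot\hat\mu(s\xi)=0$ for all $s$ and $\xi$, that is, if and only if every projection $\xi\cdot Z$ is calibrated for $\xi\cdot Y$. Testing with $\tau\psi((z-z_0)/\tau)$ and letting $\tau\to0$ shows that such a measure has no atoms. Therefore, there are no counterexamples with discrete predictions.
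\end{remark}

\section{Minimal recalibration families}\label{sec:minimal}

We now allow for arbitrary recalibration families.

\begin{theorem}\label{thm:main}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] For $1<K<\infty$, the least number of parameters of a family that forces calibration under $\Phi_K$ is $d$. Among families that contain the intercept, it is $2d-1$.
\item[(b)] Under $\Phi_\infty$, these numbers are $1$ and $d+1$, respectively.
\end{enumerate}
The lower bounds hold for every domain $D$, and they are attained with $D=\R^d$.
\end{theorem}

The lower bounds in (a) do not rely on a special distribution of the prediction. We only need the following.

\begin{assumption}\label{assu}
The prediction $Z$ has compact support in $D$ and a density $p$ that is bounded away from zero on an open ball $U$. The set $\Theta_0\subseteq\Theta$ is a compact neighborhood of zero, and there is a $c>0$ such that $\E|g_\theta(Z)-Z|^2\ge c|\theta|^2$ for all $\theta\in\Theta_0$.
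\end{assumption}

Every family admits such $Z$ and $\Theta_0$. Take $Z$ uniform on a finite union of closed balls in $D$ on which $v_1,\dots,v_k$ are linearly independent. The matrix $(\E\, v_l(Z)\cdot v_{l'}(Z))_{l,l'}$ is then positive definite, and by Taylor's theorem, any small closed ball around zero can serve as $\Theta_0$. Under Assumption \ref{assu}, we let $M$ be a compact convex set containing $g_\theta(z)$ for all $\theta\in\Theta_0$ and all $z$ in the support of $Z$.

\begin{proposition}\label{prop:lower}
Suppose that $k<d$, or that the family contains the intercept and $k<2d-1$. Under Assumption \ref{assu}, there is a bounded function $r$ with $\prob(r(Z)\ne0)>0$ and the following property. If $1<K<\infty$ and $Y$ is square integrable with $\E(Y\mid Z)=Z+r(Z)/K$, then
\[
\E L_\phi(g_\theta(Z),Y)\ge\E L_\phi(Z,Y)+\frac c4|\theta|^2\quad\text{for all }\phi\in\Phi_K,\ \theta\in\Theta_0 .
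\]
\end{proposition}

\begin{remark}
The proof uses the bounds on $\nabla^2\phi$ only on $M$. After rescaling, it therefore covers any finite set of losses whose Hessians are continuous and positive definite near $M$. If $D$ is the open probability simplex for $d+1$ classes, then $Z+r(Z)/K\in D$ for large $K$, and $Y$ can be taken to be categorical.
\end{remark}

Two lemmas are required. The first one will solve the first-order conditions \eqref{eq:first}. It is a known fact about underdetermined systems, and the idea of passing to the adjoint equation is taken from \citet[Section 2.3.8]{Gromov1986}. We use the following observation, here and in Section \ref{sec:ES}. A smooth matrix-valued function with more columns than rows has a smooth, nowhere vanishing null vector on some open set. This follows from Cramer's rule near a point of maximal rank.

\begin{lemma}\label{lem:under}
Let $n<d$, and let $P_{lj}$, $l\le n$, $j\le d$, be linear differential operators of order at most two with smooth coefficients on $U$. Then there is a nonzero $\rho\in C_c^\infty(U;\R^d)$ with $\sum_jP_{lj}\rho_j=0$ for all $l$.
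\end{lemma}

\begin{proof}
A star denotes the formal adjoint. We look for operators $Q_j=\sum_{|a|\le N}q_{j,a}(z)\partial^a$ such that
\[
\sum_{j=1}^dQ_jP_{lj}^*=0,\quad l=1,\dots,n .
\]
Each left-hand side is an operator of order at most $N+2$ in which the functions $q_{j,a}$ are not differentiated. Equating its coefficients to zero gives, at every $z$, a homogeneous linear system for the numbers $q_{j,a}(z)$, and this system depends smoothly on $z$. It has $n\binom{N+2+d}{d}$ equations and $d\binom{N+d}{d}$ unknowns. Since $n<d$, there are more unknowns than equations for large $N$. Hence, there is a smooth nonzero solution on some open set $U'\subseteq U$. Taking adjoints yields $\sum_jP_{lj}Q_j^*=0$ on $U'$. Not all $Q_j^*$ are zero, so $\rho=(Q_1^*f,\dots,Q_d^*f)\ne0$ for some $f\in C_c^\infty(U')$.
\end{proof}

The second lemma controls the remainder. It is essential that the bound involves only the first derivative of $F$, since the third derivatives of $\phi\in\Phi_K$ are unrestricted.

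\begin{lemma}\label{lem:second}
Suppose that Assumption \ref{assu} holds, and let $\rho\in C_c^\infty(U;\R^d)$. There is a constant $C>0$ such that
\[
\bigg|\int\Big(F(g_\theta(z))-F(z)-\sum_{l=1}^k\theta_l\,F'(z)v_l(z)\Big)\cdot\rho(z)\diff z\bigg|\le CK|\theta|^2
\]
for all $\theta\in\Theta_0$, all $K>0$, and all $\R^d$-valued maps $F$ that are $C^1$ near $M$ and whose Jacobian satisfies $\|F'\|\le K$ on $M$.
\end{lemma}

\begin{proof}
With $\Lambda(\theta)=\int F(g_\theta(z))\cdot\rho(z)\diff z$, the left-hand side is $|\Lambda(\theta)-\Lambda(0)-\nabla\Lambda(0)\cdot\theta|$. It does not change if a constant is added to $F$, so we may assume that $|F|\le K\operatorname{diam}M$ on $M$.

Choose $\delta>0$ such that all $\theta$ with $|\theta|\le2\delta$ belong to $\Theta_0$ and satisfy $\|g_\theta'-I\|\le1/2$ on $U$. For these $\theta$, the map $g_\theta$ is a diffeomorphism from the ball $U$ onto its image, and
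\[
\Lambda(\theta)=\int_MF(y)\cdot\rho_\theta(y)\diff y,\qquad\rho_\theta=\frac{\rho}{\det g_\theta'}\circ g_\theta^{-1},
\]
where $\rho_\theta$ is extended by zero. Since $\rho$ has compact support in $U$, the map $(\theta,y)\mapsto\rho_\theta(y)$ is smooth for $|\theta|<2\delta$. The second derivatives of $\Lambda$ on $\{|\theta|\le\delta\}$ are thus bounded by $K$ times a constant that does not depend on $F$. Taylor's theorem gives the claim for $|\theta|\le\delta$. For the remaining $\theta\in\Theta_0$, the left-hand side is at most a constant times $K$, and $1\le|\theta|^2/\delta^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Consider the equations
\begin{equation}\label{eq:system}
\sum_{i,j=1}^d\partial_i\partial_j(v_{l,i}\,\rho_j)=0,\quad l=1,\dots,k .
\end{equation}
If the family contains the intercept, the first $d$ of them read $\partial_l\operatorname{div}\rho=0$. We then replace them by the single equation $\operatorname{div}\rho=0$, which leaves $k-d+1$ equations. In both cases, there are fewer than $d$ equations, and Lemma \ref{lem:under} provides a nonzero solution $\rho\in C_c^\infty(U;\R^d)$ of \eqref{eq:system}.

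Let $\phi\in\Phi_K$. Integrating by parts twice gives $\int v_l^\top\nabla^2\phi\,\rho\diff z=0$ for all $l$. By Lemma \ref{lem:second} with $F=\nabla\phi$,
\[
\Big|\int(\nabla\phi\circ g_\theta-\nabla\phi)\cdot\rho\diff z\Big|\le CK|\theta|^2,\quad\theta\in\Theta_0 .
\]
Set $r=c\rho/(4Cp)$ on $U$ and $r=0$ elsewhere. Then $\mu$ has the density $c\rho/(4CK)$, so the integral in \eqref{eq:three} with $\gamma=g_\theta$ is at most $c|\theta|^2/4$. Since $\nabla^2\phi\succeq I$, we also have $\E L_\phi(g_\theta(Z),Z)\ge\E|g_\theta(Z)-Z|^2/2\ge c|\theta|^2/2$. The claim follows from \eqref{eq:three}.
\end{proof}

The restriction to finite $K$ in Proposition \ref{prop:lower} cannot be removed. Under $\Phi_\infty$, a single scalar intercept is enough in every dimension, if it is added on a suitable link scale. The link can be arbitrarily close to the identity.

\begin{proposition}\label{prop:one}
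For every $\delta\in(0,1)$, there is a smooth diffeomorphism $h$ of $\R^d$ with $|h(u)-u|\le\delta$ and $\|h'(u)-I\|\le\delta$ for all $u$, such that the family
\[
g_a(z)=h\big(h^{-1}(z)+ae_1\big),\quad a\in\R,
\]
forces calibration under $\Phi_\infty$.
\end{proposition}

\begin{proof}
Choose a dense sequence $(\omega_n)_{n\ge1}$ in the half-space $\{\omega\in\R^d\mid\omega\cdot e_1>0\}$ such that the numbers $\lambda_n=\omega_n\cdot e_1$ are distinct. Define
\[
h(u)=u+e_1\sum_{n\ge1}c_n\sin(\omega_n\cdot u),\qquad c_n=\delta\,2^{-n}e^{-|\omega_n|^2}.
\]
We have $\sum c_n\le\delta$ and $\sum c_n|\omega_n|\le\delta/2$. Hence, $h$ satisfies the stated bounds, and it is a diffeomorphism because it only changes the first coordinate and $\partial_1h_1\ge1/2$.

Let $(Z,Y)$ be square integrable and let $Z$ be $\Phi_\infty$-optimal. Write $R=Y-Z$ and $W=h^{-1}(Z)$. Then $g_a(Z)=Z+\Delta_ae_1$, where
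\[
\Delta_a=a+\sum_{n\ge1}c_n\big(\sin(\omega_n\cdot W+\lambda_na)-\sin(\omega_n\cdot W)\big).
\]
Fix $j\ge2$ and $|a|<\epsilon$. Optimality for $\phi(z)=(z_j+\tau z_1)^2$ means that
\[
\tau^2\,\E\Delta_a^2-2\tau\,\E\big[\Delta_a(R_j+\tau R_1)\big]\ge0 .
\]
This holds for all $\tau\in\R$, so the coefficient of $\tau$ must vanish. With $\kappa_n=\E[R_je^{i\omega_n\cdot W}]$, we obtain
\begin{equation}\label{eq:ap}
0=\E[\Delta_aR_j]=a\,\E R_j+\sum_{n\ge1}c_n\operatorname{Im}\big((e^{i\lambda_na}-1)\kappa_n\big).
\end{equation}
The $\kappa_n$ are bounded, and $\sum c_ne^{\lambda_ns}<\infty$ for all $s>0$. Therefore, the right-hand side is analytic in $a$, and \eqref{eq:ap} holds for all $a\in\R$. The series is bounded on $\R$, so $\E R_j=0$. Next, multiply \eqref{eq:ap} by $e^{-i\lambda_na}$ and average over $a\in[-s,s]$. As $s\to\infty$, the average tends to $c_n\kappa_n/(2i)$, because the series converges uniformly and the frequencies are positive and distinct. Thus, $\kappa_n=0$ for all $n$. By continuity and complex conjugation, $\E[R_je^{i\omega\cdot W}]=0$ for all $\omega\in\R^d$. Since $\sigma(W)=\sigma(Z)$, this shows that $\mu_j=0$ for $j\ge2$.

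The vector field of the family is $fe_1$, where $f=(\partial_1h_1)\circ h^{-1}\ge1/2$. By Lemma \ref{lem:first}, $f\mu$ is divergence-free, which now reads $\xi_1\widehat{f\mu_1}(\xi)=0$. Hence, $\mu_1=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) The lower bounds follow from Proposition \ref{prop:lower} with $Y=Z+r(Z)/K$. For the upper bounds, consider
\[
g_\theta(z)=z+(\theta_1+\theta_2z_2+\dots+\theta_dz_d)\,e_1 .
\]
If $Z$ is $\Phi_K$-optimal, then $\mu$ and $z_j\mu$, $j\ge2$, are divergence-free by Lemma \ref{lem:first}. For $\psi\in C_c^\infty$ and $j\ge2$, it follows that
\[
\int\psi\diff\mu_j=\int\nabla(z_j\psi)\cdot\diff\mu-\int z_j\nabla\psi\cdot\diff\mu=0 .
\]
So $\mu_j=0$ for $j\ge2$, and then $\xi_1\hat\mu_1(\xi)=0$ gives $\mu_1=0$. Adding the shifts of the other $d-1$ coordinates yields a family with $2d-1$ parameters that contains the intercept and forces calibration.

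(b) Proposition \ref{prop:one} gives the first number. With $g_a$ from that proposition, the maps $z\mapsto g_a(z)+b$ form a family with $d+1$ parameters, since $f$ is not constant. It contains the intercept and forces calibration. A family with $d$ parameters that contains the intercept consists, near zero, of the shifts alone. It does not force calibration, by Theorem \ref{thm:linear}(c) with $\cB=\{0\}$ and $Z$ uniform on a ball in $D$.
\end{proof}

\section{Value-at-Risk and Expected Shortfall}\label{sec:ES}

Let $Y$ now be real-valued, fix $\alpha\in(0,1)$, and let $T=(q,e)$. Here, $q$ is the $\alpha$-quantile, or Value-at-Risk, and $e$ is the Expected Shortfall, that is, the average of the quantiles at levels below $\alpha$. \citet{FisslerZiegel2016} showed that the losses
\begin{equation}\label{eq:FZ}
S(z,y)=(\one\{y\le z_1\}-\alpha)(G(z_1)-G(y))+\psi'(z_2)\Big(z_2-z_1+\frac{(z_1-y)_+}{\alpha}\Big)-\psi(z_2)
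\end{equation}
are consistent for $T$ if $G$ is increasing and $\psi$ is increasing and convex. Under regularity conditions, there are essentially no others. These losses are indexed by functions of one variable, whereas calibration is a condition on functions of two variables. This is the reason for the following result.

For a compact interval $J$ and $1<K<\infty$, let $\mathcal S_K(J)$ be the class of losses \eqref{eq:FZ} with $G\in C^1$, $\psi\in C^2$ and
\[
G'(s)+\psi'(s')/\alpha\ge1,\qquad1\le\psi''(s)\le K,\qquad s,s'\in J .
\]
Any finite set of such smooth losses with $\psi',\psi''>0$ on $J$ is, after rescaling, contained in some $\mathcal S_K(J)$.

\begin{theorem}\label{thm:ES}
Consider a recalibration family on $D\subseteq\{z\in\R^2\mid z_2<z_1\}$ with any finite number of parameters. Suppose that Assumption \ref{assu} holds, choose $M$ of the form $J\times J$, and let $1<K<\infty$. Then there is a bounded outcome $Y$ such that $\prob(T(Y\mid Z)\ne Z)>0$, although for every $S\in\mathcal S_K(J)$, the unique minimizer of $\E S(g_\theta(Z),Y)$ over $\Theta_0$ is $\theta=0$.
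\end{theorem}

\begin{proof}
We first find a nonzero scalar function $\rho\in C_c^\infty(U)$ with
\begin{equation}\label{eq:slices}
\int v_{l,2}(z)\rho(z)\diff z_1=0\quad\text{for all $z_2$ and $l=1,\dots,k$.}
\end{equation}
Take an open rectangle $J_1\times J_2\subseteq U$ and linearly independent $b_0,\dots,b_k\in C_c^\infty(J_1)$. The $k\times(k+1)$ matrix with entries $\int v_{l,2}(z)b_j(z_1)\diff z_1$ is smooth in $z_2$. It has a smooth, nowhere vanishing null vector $a(z_2)$ on a subinterval of $J_2$. With a smooth bump function $\chi$ on this subinterval, we set $\rho(z)=\chi(z_2)\sum_ja_j(z_2)b_j(z_1)$.

Put $q=Z_1$ and $e=Z_2+t\rho(Z)/p(Z)$, where $t>0$ is so small that $|e-Z_2|\le(Z_1-Z_2)/2$. Given $Z$, let $Y$ be uniform on $[q-\alpha w,\,q+(1-\alpha)w]$ with $w=2(q-e)/\alpha$. Then $T(Y\mid Z)=(q,e)$, which differs from $Z$ with positive probability. The conditional distribution function $H$ satisfies
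\[
|H(s)-\alpha|\ge\min\{|s-q|/w,\ \alpha,\ 1-\alpha\}\ge c_0|s-q|,\quad s\in J,
\]
for a constant $c_0\in(0,1]$ that depends on neither $Z$ nor $t$.

Let $S\in\mathcal S_K(J)$, and write $\bar S(x)=\E(S(x,Y)\mid Z)$. Differentiation and the identity $e=q-\E((q-Y)_+\mid Z)/\alpha$ give
\begin{align*}
\partial_1\bar S(x)&=(H(x_1)-\alpha)\big(G'(x_1)+\psi'(x_2)/\alpha\big),\\
\bar S(q,x_2)-\bar S(Z)&=L_\psi(x_2,Z_2)-\big(\psi'(x_2)-\psi'(Z_2)\big)(e-Z_2).
\end{align*}
For $x\in J\times J$, it follows that
\[
\bar S(x)-\bar S(Z)\ge\frac{c_0}2|x-Z|^2-\big(\psi'(x_2)-\psi'(Z_2)\big)(e-Z_2).
\]
We insert $x=g_\theta(Z)$ and take expectations. To the last term, we apply Lemma \ref{lem:second} with $F(z)=(0,\psi'(z_2))$ and the field $(0,\rho)$. The linear part $\sum_l\theta_l\int\psi''(z_2)v_{l,2}(z)\rho(z)\diff z$ vanishes by \eqref{eq:slices}. Therefore,
\[
\E S(g_\theta(Z),Y)-\E S(Z,Y)\ge\Big(\frac{c_0c}2-tCK\Big)|\theta|^2,\quad\theta\in\Theta_0,
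\]
and it remains to choose $t<c_0c/(2CK)$.
\end{proof}

\begin{remark}
For the intercept alone, neither the bound $K$ nor the compactness of $\Theta_0$ is needed. In this case, \eqref{eq:slices} says that $\E(e-Z_2\mid Z_2)=0$. Every loss \eqref{eq:FZ} satisfies $\bar S(x)\ge\bar S(q,x_2)$, because it is consistent for the quantile in $x_1$. Hence, $\E S(Z+b,Y)-\E S(Z,Y)\ge\E L_\psi(Z_2+b_2,Z_2)\ge0$ for all $b\in\R^2$.
\end{remark}

\section{Discussion}\label{sec:discussion}

For a real-valued functional, an intercept is enough to turn agreement between all consistent losses into calibration. For a vector of means, it yields calibration of every projection and nothing more. In a linear model with an intercept, the remaining miscalibration is excluded by \eqref{eq:rank}, and no weaker condition on the algebra $\cA$ excludes it in general.

The two parts of Theorem \ref{thm:main} differ for the following reason. Under losses with a bounded condition number, a small amount of miscalibration can only be detected through the $k$ tangent directions of the family. A nearly degenerate loss charges almost nothing for moving in one direction, and so it can detect miscalibration along an entire curve of recalibrations.

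The counterexamples in Proposition \ref{prop:lower} and Theorem \ref{thm:ES} concern compact parameter sets, and their calibration error is of order $1/K$. Those in Theorem \ref{thm:linear} have neither restriction. We have not determined whether \eqref{eq:rank} remains necessary under $\Phi_\infty$ when $\cA$ is not an algebra, nor which families force calibration of Value-at-Risk and Expected Shortfall under the full class \eqref{eq:FZ}.

\end{document}
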